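# The Semidefinite Cone of Order at Least Three Cannot Be Split into Finitely Many Smaller Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $LDL^T$ formulation of a semidefinite program replaces $X\succeq 0$ by $n$ concave inequalities on the pivots of $X$, the last of which involves the entire matrix. We ask whether some other convex formulation can avoid a constraint of this size. We allow auxiliary variables and finitely many arbitrary closed convex cones, with no smoothness or algebraic assumptions. We prove the following. (i) For $n\ge3$, every such formulation of $X\succeq0$ uses a cone of dimension at least $n(n+1)/2$, and one copy of that cone suffices to model $X\succeq0$ to any prescribed accuracy. (ii) A linear matrix inequality with a nondegenerate feasible point of corank $r\ge3$ requires a cone of dimension at least $r(r+1)/2$. (iii) This bound, with $r\ge3$ the largest corank, is attained for generic strictly feasible inequalities with compact feasible set, provided that the matrix order is at least twice the number of variables. (iv) Sparse semidefinite cones have formulations by cones of bounded dimension if and only if their patterns have bounded treewidth. Clique decomposition minimizes the largest cone dimension for chordal patterns containing a triangle, and does so up to a constant factor for planar patterns.

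**Key words.** Semidefinite programming, $LDL^T$ factorization, conic lifts, partial separability, nondegeneracy, treewidth.

**AMS subject classifications.** 90C22, 90C25, 52A20, 05D10

## 1. Introduction

This paper concerns convex reformulations of the feasible set of a semidefinite program (SDP),

$$
\mathcal S=\{y\in\mathbb R^m \mid X(y)\succeq0\},\qquad X(y)=A_0+\mathcal A(y),\qquad \mathcal A(y)=\sum_{k=1}^m y_kA_k, \tag{1}
$$

where $A_0,\dots,A_m$ are real symmetric matrices of order $n$. The semidefinite cone $\mathbb S^n_+$ is the case in which $y$ lists the entries of $X$.

Fletcher [10] proposed treating such problems as nonlinear programs. He factored $X=L\,\mathrm{Diag}(d_1(X),\dots,d_n(X))L^T$, which leads to the constraints

$$
d_i(X)\ge0,\qquad i=1,\dots,n. \tag{2}
$$

Benson and Vanderbei [5] supplied (2) to a general interior point solver. The pivots $d_i$ are concave on the positive definite matrices, but their derivatives are dense and were expensive to evaluate. Raghunathan and Biegler [17] reduced the cost of an iteration to that of standard SDP methods by exploiting the structure of these derivatives. They left the use of sparsity for future work.

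The usual way to make a large convex constraint suitable for a general solver is to split it. One introduces auxiliary variables and obtains several convex constraints, each involving few variables. For example, a second-order cone of any dimension splits into cones of dimension three [4]. A semidefinite constraint with a chordal pattern splits into one constraint for each maximal clique [1, 14], which underlies the conversion method of Fukuda et al. [11]. It is natural to ask how far (1) can be split if arbitrary convex constraints are permitted.

We say that a nonempty closed convex set $\mathcal S$ has a *lift* over finite-dimensional closed convex cones $K_1,\dots,K_N$ if

$$
\mathcal S=\operatorname{cl}\{y\mid \exists z:\ \mathcal L_0(y,z)=0,\ \ \mathcal L_i(y,z)\in K_i,\ i=1,\dots,N\} \tag{3}
$$

for some affine maps $\mathcal L_i$. The *width* $\operatorname{wd}(\mathcal S)$ is the least value of $\max_i\dim K_i$ over all lifts. The number of cones and the number of auxiliary variables are finite but otherwise unrestricted. A closed convex constraint on $k$ affine forms is an affine section of a cone of dimension at most $k+1$, so (3) includes convex nonlinear programs.

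Lower bounds for lifts rest on the factorization theorems of Yannakakis [23] and of Gouveia, Parrilo and Thomas [12]. Fawzi [8] proved that $\mathbb S^3_+$ has no lift over second-order cones. Averkov [3] proved, as a case of a theorem on sums of squares, that $\mathbb S^n_+$ has no lift over semidefinite cones of smaller order. Saunderson [19] extended the obstruction to all cones without long chains of faces. These arguments apply extremal combinatorics and Ramsey theory to the zero pattern of a slack matrix. For arbitrary cones they give a lower bound on $\operatorname{wd}(\mathbb S^n_+)$ that is linear in $n$, which is the best bound known to us. Bounds on the number of linear inequalities or small semidefinite blocks needed for an approximation, as $n$ grows, appear in [9, 22].

### 1.1. Focus of the paper and our contributions

Our main result, Theorem 4.2, gives

$$
\operatorname{wd}(\mathbb S^n_+)=\dim\mathbb S^n_+=\binom{n+1}{2}\qquad\text{for all } n\ge3.
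$$

No choice of cones saves even one dimension. The theorem also shows that in any lift of $\mathbb S^n_+$ there is one cone which, used once and without the others, models $\mathbb S^n_+$ to every accuracy. For the set (1), the same conclusions hold with $n$ replaced by $r$ whenever there is a nondegenerate point of corank $r\ge3$.

The proof uses the values of the slack matrix as well as its zeros. We pair a column of a unit lower triangular matrix with a column of a unit upper triangular matrix, as in the complementary factorizations of [17]. Gallai's theorem lets us rescale an arbitrary decomposition of the squared pairing until it satisfies linear relations with constant coefficients. Those relations force one summand to carry the whole pairing.

In §5 we prove matching upper bounds. If (1) is compact and strictly feasible, with largest corank $r$, it has a lift over semidefinite blocks of order at most $r+1$. For generic data with $n\ge2m$ and $r\ge3$, order $r$ suffices and the width is exactly $\binom{r+1}2$. In this generic setting the width is determined by the number of vanishing pivots, the quantity on which Fletcher's method is built.

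In §6 we show that the width of a sparse semidefinite cone is bounded above and below by powers of the treewidth of its pattern. We determine it exactly for chordal patterns containing a triangle, and up to a constant factor for planar patterns.

### 1.2. Organization of the paper

Block elimination and the passage from lifts to kernels are described in §2. The decomposition theorem is proved in §3 and applied to lifts in §4. Upper bounds follow in §5, sparse problems in §6, and conclusions in §7. Three supporting proofs are given in the appendices.

### 1.3. Notation

We write $\mathbb S^n$ for the real symmetric matrices of order $n$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The corank of a matrix is the dimension of its null space. The dimension of a cone $K$ is that of its linear span, and the dual cone $K^*$ is taken within that span.

A *kernel* is a real function $M(p,q)$ on a product of two sets, regarded as a matrix with rows $p$ and columns $q$. Its rank is the supremum of the ranks of its finite submatrices.

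## 2. $LDL^T$ Factorization, Lifts and Kernels

Let $y^*\in\mathcal S$ and let $X(y^*)$ have corank $r$. Choose a nonsingular matrix $[W\ \ U]$ such that the $r$ columns of $U$ span the null space of $X(y^*)$. Define

$$
G(y)=W^TX(y)W,\qquad E(y)=W^TX(y)U,\qquad \Phi(y)=U^TX(y)U-E(y)^TG(y)^{-1}E(y).
$$

For $y$ near $y^*$ we have $G(y)\succ0$. The block $LDL^T$ factorization then gives, for $u=Wu_1+Uu_2$,

$$
u^TX(y)u=\zeta^TG(y)\zeta+u_2^T\Phi(y)u_2,\qquad \zeta=u_1+G(y)^{-1}E(y)u_2 . \tag{4}
$$

Near $y^*$, therefore, $X(y)$ is positive (semi)definite exactly when $\Phi(y)$ is.

The point $y^*$ is *nondegenerate* if the map

$$
v\longmapsto U^T\mathcal A(v)U\quad\text{is onto }\mathbb S^r . \tag{5}
$$

This is the usual nondegeneracy condition of [2, 21], which is expressed through $LDL^T$ factors in [17].

For a cone $K$, a *$K$-kernel* is a kernel of the form $\langle P(p),Q(q)\rangle$ with $P(p)\in K$ and $Q(q)\in K^*$. We use the following version of the factorization theorem of [12, 23].

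**Lemma 2.1.** *Suppose that $\mathcal S$ has the lift (3). There are faces $F_i$ of $K_i$ such that, for every $y\in\operatorname{int}\mathcal S$ and every affine function $f$ that is nonnegative on $\mathcal S$,*

$$
f(y)=c(f)+\sum_{i=1}^N\langle P_i(y),Q_i(f)\rangle,\qquad c(f)\ge0,\quad P_i(y)\in F_i,\quad Q_i(f)\in F_i^* . \tag{6}
$$

*If $\mathcal S$ is a full-dimensional cone, then $\mathcal S^*$ has a lift over $\mathbb R_+,F_1^*,\dots,F_N^*$.*

*Proof.* See Appendix A. $\square$

The maps $P_i$ and $Q_i$ need not have any regularity. We retain only properties that survive limits.

**Definition 2.2.** A *closed class* is a collection $\mathcal K$ of nonnegative kernels, of uniformly bounded rank, with two properties.

- **(C1)** If $M\in\mathcal K$, then $f(p)g(q)M(\varphi(p),\psi(q))$ is in $\mathcal K$ for all maps $\varphi,\psi$ and all positive functions $f,g$.
- **(C2)** A kernel is in $\mathcal K$ if each of its finite submatrices is a limit of members of $\mathcal K$.

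The nonnegative kernels of rank at most $R$ form a closed class. So do the kernels whose finite submatrices are limits of $K$-kernels. We denote the latter class by $\mathcal K(K)$. Its members have rank at most $\dim K$.

**Remark 2.1.** Suppose that kernels $M^k=M_1^k+\dots+M_N^k$ on fixed countable index sets converge pointwise to $M$, where $M_i^k$ belongs to a closed class $\mathcal K_i$. Since $0\le M_i^k\le M^k$, a diagonal argument gives a subsequence along which every $M_i^k$ converges pointwise. Hence $M=M_1+\dots+M_N$ with $M_i\in\mathcal K_i$.

## 3. Decompositions of the Squared Pairing

The kernel $(l^Tu)^2$ on $\mathbb R^r\times\mathbb R^r$ has rank $\binom{r+1}2$, because the matrices $ll^T$ span $\mathbb S^r$. In this section we study its decompositions. We fix $r\ge3$ and closed classes $\mathcal K_1,\dots,\mathcal K_N$ whose members have rank at most $R$, where $R\ge1$.

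### 3.1. Rescaling

Let $\mathcal N=\mathbb Z^{r-2}\times\{1\}$. We call its elements *normals*. For $x\in\mathbb Z^{r-1}$, $a\in\mathcal N$ and $b\in\mathbb Z$, set

$$
t(x;a,b)=b+a^Tx .
$$

This is $l^Tu$ for the first column $l=(1,x)$ of a unit lower triangular matrix and the last column $u=(b,a)$ of a unit upper triangular matrix.

A *splitting* is a tuple of kernels $M_i\in\mathcal K_i$, with rows $x$ and columns $(a,b)$, such that $\sum_iM_i=t^2$.

A *homothety* is a map $h(x)=x_0+sx$, where $x_0$ is an integer vector and the ratio $s$ is a positive integer. Define

$$
M^h(x;a,b)=s^{-2}M\big(h(x);\,a,\,sb-a^Tx_0\big). \tag{7}
$$

We have $t(h(x);a,sb-a^Tx_0)=s\,t(x;a,b)$. By (C1), the operation (7) takes splittings to splittings.

We use Gallai's theorem [13]: *if $\mathbb Z^d$ is colored with finitely many colors and $T\subset\mathbb Z^d$ is finite, then $h(T)$ is monochromatic for some homothety $h$.*

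**Lemma 3.1.** *Let $\chi$ be any map from $\mathbb Z^{r-1}$ to a compact metric space. There are homotheties $h_k$ and a point $\chi^*$ such that $\chi(h_k(x))\to\chi^*$ for every $x$. Their ratios $s_k$ can be chosen so that each positive integer divides $s_k$ for all large $k$.*

*Proof.* Partition the target space into finitely many sets of diameter at most $1/k$, and color $x$ by the set containing $\chi(x)$. Apply Gallai's theorem to $k!\,\{-k,\dots,k\}^{r-1}$. We obtain a homothety $h_k$, with ratio divisible by $k!$, such that $\chi\circ h_k$ varies by at most $1/k$ on $\{-k,\dots,k\}^{r-1}$. Pass to a subsequence along which $\chi(h_k(0))$ converges. $\square$

### 3.2. Relations with constant coefficients

Any $R+1$ columns of $M_i$ are linearly dependent. We apply this fact to the columns given by hyperplanes through a common point, and use Lemma 3.1 to make the coefficients independent of the point. The differencing that follows is the classical device in the proof of the Darmois–Skitovich theorem [16].

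**Lemma 3.2.** *If a splitting exists, then there are a splitting $(M_i)$ and a set $\mathcal E$ of at most $NR$ normals with the following property. For each $a\in\mathcal N\setminus\mathcal E$ there is a positive integer $\kappa(a)$ such that, for all $i$ and $x$,*

$$
M_i(x;a,b)=c_i(x,a)\,t^2+c_i'(x,a)\,t\qquad\text{whenever }\kappa(a)\text{ divides }t=t(x;a,b), \tag{8}
$$

*where $0\le c_i(x,a)\le1$ and $|c_i'(x,a)|\le\kappa(a)$.*

*Proof.* Start with any splitting. For each $x'\in\mathbb Z^{r-1}$, each $i$ and each set $\Sigma$ of $R+1$ normals, choose a unit vector $\lambda^{i,\Sigma}(x')\in\mathbb R^\Sigma$ such that

$$
\sum_{a\in\Sigma}\lambda_a^{i,\Sigma}(x')\,M_i(x;a,-a^Tx')=0\qquad\text{for all }x .
$$

Let $\chi(x')$ be the collection of these vectors. It lies in a countable product of spheres, which is compact and metrizable. Take $h_k$ from Lemma 3.1. By (7),

$$
M_i^{h_k}(x;a,-a^Tx')=s_k^{-2}M_i\big(h_k(x);a,-a^Th_k(x')\big).
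$$

Thus $M_i^{h_k}$ satisfies the same relations with coefficients $\lambda^{i,\Sigma}(h_k(x'))$. By Remark 2.1, a subsequence of the rescaled splittings converges to a splitting, again denoted $(M_i)$. It satisfies

$$
\sum_{a\in\Sigma}\lambda_a^{i,\Sigma}\,M_i(x;a,-a^Tx')=0\qquad\text{for all }x,x', \tag{9}
$$

with unit vectors $\lambda^{i,\Sigma}$ that do not depend on $x'$.

Call $a$ *exceptional for $i$* if $\lambda_a^{i,\Sigma}=0$ for every $\Sigma$ containing $a$. At most $R$ normals are exceptional for $i$, since $R+1$ of them would form a set $\Sigma$ with $\lambda^{i,\Sigma}=0$. Let $\mathcal E$ consist of the normals that are exceptional for some $i$.

Fix $a\notin\mathcal E$ and $i$, and choose $\Sigma$ with $\lambda^{i,\Sigma}_a\ne0$. Distinct normals are not parallel. Hence for each $a'\in\Sigma\setminus\{a\}$ there is an integer vector $v_{a'}$ with $a'^Tv_{a'}=0$ and $a^Tv_{a'}\ne0$. After multiplying these vectors by suitable integers, we may assume that $a^Tv_{a'}=-\kappa$ for one positive integer $\kappa=\kappa(a)$, common to all $a'$ and all $i$.

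Fix $x$ and apply to (9), as a function of $x'$, the $R$ commuting difference operators with steps $v_{a'}$. The operator with step $v_{a'}$ annihilates the term indexed by $a'$. On the term indexed by $a$, each operator acts as a difference of step $\kappa$ in $b$. Since $a^Tx'$ takes every integer value, the $R$th difference of step $\kappa$ of $b\mapsto M_i(x;a,b)$ vanishes identically.

It follows that $j\mapsto M_i(x;a,-a^Tx+\kappa j)$ agrees with a polynomial on $\mathbb Z$. This polynomial lies between $0$ and $\kappa^2j^2$ at every integer $j$. It therefore has degree at most two and vanishes at $0$, which proves (8). Evaluation at $j=\pm1$ gives the bounds on $c_i$ and $c_i'$. $\square$

A second rescaling removes the linear term, the divisibility condition and the dependence on $x$.

**Lemma 3.3.** *If a splitting exists, then there are a splitting $(M_i)$, a finite set $\mathcal E\subset\mathcal N$ and numbers $c_i(a)\ge0$ such that*

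$$
M_i(x;a,b)=c_i(a)\,t(x;a,b)^2\qquad\text{for all } i,\ x,\ b\text{ and all }a\notin\mathcal E. \tag{10}
$$

*Proof.* Take the splitting of Lemma 3.2. Apply Lemma 3.1 to $\chi(x)=(c_i(x,a))_{i,\,a\notin\mathcal E}$, which lies in a countable product of unit intervals. Fix $a\notin\mathcal E$. For large $k$, $\kappa(a)$ divides $s_k$, so (7) and (8) give

$$
M_i^{h_k}(x;a,b)=c_i(h_k(x),a)\,t^2+s_k^{-1}c_i'(h_k(x),a)\,t
$$

for all $x$ and $b$. The first coefficient tends to a limit independent of $x$. The second tends to zero because $s_k\to\infty$. Remark 2.1 completes the proof. $\square$

### 3.3. One class contains the whole kernel

**Theorem 3.4.** *Let $r\ge3$ and let $\mathcal K_1,\dots,\mathcal K_N$ be closed classes. Suppose that*

$$
(l^Tu)^2=\sum_{i=1}^NM_i(l,u)\quad\text{on }\mathbb Z^r\times\mathbb Z^r,\qquad M_i\in\mathcal K_i .
$$

*Then the kernel $(l^Tu)^2$ on $\mathbb R^r\times\mathbb R^r$ belongs to one of the classes $\mathcal K_i$.*

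*Proof.* Restriction gives a splitting, so Lemma 3.3 applies. In (10) we have $\sum_ic_i(a)=1$. Write $a=(\alpha,1)$. Color $\alpha\in\mathbb Z^{r-2}$ with $0$ if $a\in\mathcal E$, and otherwise with an index $i$ for which $c_i(a)>0$.

For every $k$, Gallai's theorem gives a monochromatic set $\alpha_0+s\{-k,\dots,k\}^{r-2}$. Since $r\ge3$ and $\mathcal E$ is finite, its color is not $0$ when $k$ is large. Some color $i\ge1$ therefore occurs for arbitrarily large $k$.

For such a $k$, divide the corresponding columns of $M_i$ by $c_i(a)$. By (C1), the restriction of $t^2$ to those columns belongs to $\mathcal K_i$. Write $x=(\bar x,\xi)$ with $\xi$ scalar. The identity

$$
t\big((\bar x,\ s\xi-\alpha_0^T\bar x);\ (\alpha_0+s\alpha,1),\ sb\big)=s\,t\big((\bar x,\xi);(\alpha,1),b\big)
$$

shows that the restriction of $t^2$ to the columns with $\alpha\in\{-k,\dots,k\}^{r-2}$ also belongs to $\mathcal K_i$. As $k$ is arbitrarily large, (C2) gives $t^2\in\mathcal K_i$.

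Next, the substitution $(\bar x,\xi,\alpha,b)\mapsto(s\bar x,s^2\xi,s\alpha,s^2b)$ multiplies $t$ by $s^2$. A suitable integer $s$ clears the denominators in any finite set of rational arguments. Thus $t^2$ with rational arguments belongs to $\mathcal K_i$.

Finally, the nonzero real multiples of the rational vectors $(1,\bar x,\xi)$ are dense in $\mathbb R^r$, and so are those of the rational vectors $(b,\alpha,1)$. The claim follows from (C1) and (C2). $\square$

## 4. Lower Bounds for Convex Formulations

For $0<\epsilon<1$, a closed convex cone $\mathcal C\subset\mathbb S^r$ is an *$\epsilon$-approximation* of $\mathbb S^r_+$ if

$$
\{X\mid\lambda_{\min}(X)\ge\epsilon\|X\|\}\ \subset\ \mathcal C\ \subset\ \{X\mid\lambda_{\min}(X)\ge-\epsilon\|X\|\}. \tag{11}
$$

**Lemma 4.1.** *Let $r\ge3$. If $(l^Tu)^2$ on $\mathbb R^r\times\mathbb R^r$ belongs to $\mathcal K(K)$, then for every $\epsilon\in(0,1)$ some $\epsilon$-approximation of $\mathbb S^r_+$ has a lift over a single copy of $K$.*

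*Proof.* See Appendix B. $\square$

The lift in this lemma consists of one conic constraint and linear equations. It uses no additional inequalities.

**Theorem 4.2.** *Suppose that the set $\mathcal S$ in (1) contains a nondegenerate point of corank $r\ge3$ and has a lift over closed convex cones $K_1,\dots,K_N$. Then there is an index $i$ such that:*

*(a) $\dim K_i\ge\binom{r+1}2$;*

*(b) for every $\epsilon\in(0,1)$, some $\epsilon$-approximation of $\mathbb S^r_+$ has a lift over a single copy of $K_i$.*

*In particular, $\operatorname{wd}(\mathbb S^n_+)=\binom{n+1}2$ for every $n\ge3$.*

*Proof.* Let $y^*$ be the nondegenerate point and fix $\delta>0$. For $l\in\mathbb Z^r$, use (5) to choose $v_l$ with

$$
U^T\mathcal A(v_l)U=ll^T+\delta I .
$$

Since $E(y^*)=0$, we have $\Phi(y^*+sv_l)=s(ll^T+\delta I)+O(s^2)$. By (4), there is $s_l>0$ such that $X(y_l)\succ0$ at $y_l=y^*+s_lv_l$. In particular, $y_l\in\operatorname{int}\mathcal S$.

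For $u\in\mathbb Z^r$, the affine function $f_u(y)=(Uu)^TX(y)(Uu)$ is nonnegative on $\mathcal S$, and

$$
s_l^{-1}f_u(y_l)=(l^Tu)^2+\delta\|u\|^2 .
$$

By Lemma 2.1, this kernel is the sum of one $F_i$-kernel for each $i$ and a nonnegative kernel of rank at most one. Let $\delta\to0$ and apply Remark 2.1 and Theorem 3.4.

The kernel $(l^Tu)^2$ has rank greater than one, so it belongs to $\mathcal K(F_i)$ for some $i$. Comparing ranks gives (a). A lift over $F_i=K_i\cap\operatorname{span}F_i$ is also a lift over $K_i$, so Lemma 4.1 gives (b).

For the last assertion, the zero matrix is a nondegenerate point of $\mathbb S^n_+$ of corank $n$. $\square$

**Remark 4.1.** Let $n\ge3$, and suppose that a nonlinear program describes $X\succeq0$, up to closure, by auxiliary variables, linear equations and finitely many closed convex constraints. By Theorem 4.2, one constraint depends on at least $\binom{n+1}2-1$ independent linear forms. If the constraints are inequalities on sums of closed convex element functions, we may pass to the epigraphs of the elements. One element then depends on at least $\binom{n+1}2-2$ forms.

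Convexity of the individual constraints is essential here. The nonconvex equations $X=L\,\mathrm{Diag}(d)L^T$ can be expanded into equations with at most three variables each.

The obstruction persists for approximations, even when the cones may change with the accuracy.

**Corollary 4.3.** *For all $n\ge3$ and $N\ge1$ there is $\epsilon>0$ such that no $\epsilon$-approximation of $\mathbb S^n_+$ has a lift over $N$ cones of dimension less than $\binom{n+1}2$.*

*Proof.* Otherwise there are such approximations $\mathcal C_\epsilon$ with $\epsilon\to0$. For $\epsilon\le1/(2n)$, every $X\in\mathcal C_\epsilon$ satisfies $\operatorname{tr}X\ge\|X\|/2$. Hence

$$
f_u(X)=u^TXu+2\epsilon\|u\|^2\operatorname{tr}X
$$

is nonnegative on $\mathcal C_\epsilon$. The matrix $X_l=ll^T+2\epsilon(1+\|l\|^2)I$ is interior to $\mathcal C_\epsilon$, and $f_u(X_l)\to(l^Tu)^2$.

By Lemma 2.1 and Remark 2.1, $(l^Tu)^2$ on $\mathbb Z^n\times\mathbb Z^n$ is a sum of $N+1$ nonnegative kernels of rank less than $\binom{n+1}2$. This contradicts Theorem 3.4. $\square$

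## 5. Formulations That Attain the Bound

In this section $r$ is the largest corank of $X(y)$ over $y\in\mathcal S$. Let $\mathcal U$ be the set of unit vectors $u$ such that $X(y)u=0$ for some $y\in\mathcal S$.

**Assumptions**

- **(A1)** $\mathcal S$ is compact, and $X(y)\succ0$ for some $y$.
- **(A2)** $m+r\le n$, and $A_1u,\dots,A_mu$ are linearly independent for every $u\in\mathcal U$.
- **(A3)** Some point of $\mathcal S$ of corank $r$ is nondegenerate.

We construct lifts by localization, in the spirit of Helton and Nie [15]. The closest earlier result known to us is Scheiderer's second-order cone representation of smooth hyperbolicity cones [20], which corresponds to corank one. Two elementary facts are needed.

**Lemma 5.1.**

*(a) For $H_0\succ0$ there are finitely many vectors $w_j$ and linear functionals $\gamma_j$, with $\gamma_j(H_0)>0$, such that $H=\sum_j\gamma_j(H)w_jw_j^T$ for every symmetric $H$ of the same order.*

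*(b) Let $M(p,q)=\sum_{k=1}^hf_k(p)g_k(q)$ with continuous factors, and let $M(p_0,q_0)>0$. On some product neighborhood of $(p_0,q_0)$, $M$ is a finite sum of terms $f(p)g(q)$ with $f,g\ge0$.*

*Proof.* (a) By congruence we may take $H_0=I$. Use the coordinate vectors $e_i$ and the vectors $e_i\pm e_k$ for $i<k$. Their outer products span the symmetric matrices, and $I$ is a combination of them with all coefficients positive. Choose a linear right inverse of the map $(\gamma_j)\mapsto\sum_j\gamma_jw_jw_j^T$ that sends $I$ to these coefficients.

(b) Let $\mu=M(p_0,q_0)$. Then $M-\mu$ is the sum of the $2h$ products

$$
\big(f_k(p)-f_k(p_0)\big)g_k(q),\qquad f_k(p_0)\big(g_k(q)-g_k(q_0)\big).
$$

On a small product neighborhood, each can be written as $\frac{\mu}{2h}\varphi(p)\psi(q)$ with $|\varphi|,|\psi|\le1$. Add $\mu/(2h)$ to each and use

$$
1+\varphi\psi=\tfrac12(1+\varphi)(1+\psi)+\tfrac12(1-\varphi)(1-\psi).\qquad\square
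$$

**Theorem 5.2.** *Under (A1), $\mathcal S$ has a lift over finitely many semidefinite cones of order at most $r+1$. Under (A1) and (A2), order at most $\max\{r,2\}$ suffices.*

*Proof.* Let $k$ be the claimed order. We first show that it suffices to obtain a finite decomposition

$$
u^TX(y)u=\sum_j\langle P_j(y),Q_j(u)\rangle\quad\text{on }\mathcal S\times\mathcal U, \tag{12}
$$

where $P_j(y)$ and $Q_j(u)$ are positive semidefinite of order at most $k$.

Given (12), consider the points $y$ for which there exist $Z_j\succeq0$ with $u^TX(y)u=\sum_j\langle Z_j,Q_j(u)\rangle$ for all $u\in\mathcal U$. These affine equations in $(y,Z)$ are equivalent to finitely many of them, so they define a lift. Every $y\in\mathcal S$ is feasible for it. If $y\notin\mathcal S$, the segment from a strictly feasible point to $y$ leaves $\mathcal S$ at a point where $X$ has a unit null vector $u$. Then $u\in\mathcal U$ and $u^TX(y)u<0$, so $y$ is infeasible for the lift.

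It also suffices to obtain (12) near each $(y^*,u^*)\in\mathcal S\times\mathcal U$. Indeed, this set is compact. We can therefore partition $\mathcal S$ and $\mathcal U$ into finitely many cells so that each product of cells lies in one such neighborhood. We then extend the local factors by zero outside their cells.

Apply (4) at $y^*$. The term $\langle\Phi(y),u_2u_2^T\rangle$ has the required form, with order at most $r$. It remains to treat $\zeta^TG(y)\zeta$.

By Lemma 5.1(a),

$$
\zeta^TG(y)\zeta=\sum_j\gamma_j(G(y))\,(w_j^T\zeta)^2,
$$

with positive coefficients for $y$ near $y^*$. Moreover, $w_j^T\zeta$ is the inner product of

$$
\big(1,\ E(y)^TG(y)^{-1}w_j\big)\qquad\text{and}\qquad\big(w_j^Tu_1,\ u_2\big).
$$

The first vector depends only on $y$ and the second only on $u$. Each has at most $r+1$ entries. Taking their outer products gives (12) with $k=r+1$.

Now assume (A2). For each $u\in\mathcal U$ choose $\hat y(u)\in\mathcal S$ with $X(\hat y(u))u=0$. Then

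$$
G(y)\zeta=W^TX(y)u=J(u)\big(y-\hat y(u)\big),\qquad J(u)=W^T[A_1u\ \cdots\ A_mu].
$$

Choose $W$ so that $[W\ \ U]$ is nonsingular and $J(u^*)$ has rank $m$. This is possible because, by (A2), each requirement excludes only a proper algebraic subset of the matrices $W$.

The matrix $H(y,u)=J(u)^TG(y)^{-1}J(u)$ is positive definite at $(y^*,u^*)$. Lemma 5.1(a) gives

$$
\zeta^TG(y)\zeta=\sum_j\gamma_j(H(y,u))\,\big(w_j^Ty-w_j^T\hat y(u)\big)^2 .
$$

Each coefficient $\gamma_j(H(y,u))$ satisfies the hypotheses of Lemma 5.1(b). Locally, the right side is therefore a finite sum of terms

$$
f(y)g(u)\big(w_j^Ty-w_j^T\hat y(u)\big)^2,\qquad f,g\ge0 .
$$

Each such term is an $\mathbb S^2_+$-kernel. This proves (12) with $k=\max\{r,2\}$. $\square$

**Lemma 5.3.** *For Lebesgue almost every $(A_0,\dots,A_m)$, all points of $\mathcal S$ are nondegenerate. If $n\ge2m$, then (A2) holds for almost every choice of data with $\mathcal S\ne\emptyset$.*

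*Proof.* See Appendix C. $\square$

**Theorem 5.4.** *Suppose that (A1) and (A3) hold and $r\ge3$. Then*

$$
\binom{r+1}2\le\operatorname{wd}(\mathcal S)\le\binom{r+2}2 .
$$

*If (A2) also holds, then $\operatorname{wd}(\mathcal S)=\binom{r+1}2$. When $n\ge2m$, this equality holds for almost every choice of data satisfying (A1) and $r\ge3$.*

*Proof.* Combine Theorem 4.2, Theorem 5.2 and Lemma 5.3. $\square$

**Remark 5.1.** The last assertion concerns a set of data of positive measure whenever $m\ge6$ and $n\ge2m$. To see this, take the constraints $Y\succeq0$ and $\operatorname{tr}Y\le1$ on $Y\in\mathbb S^3$, bound the remaining variables, and pad with an identity block. Small perturbations preserve (A1). By (5) and the implicit function theorem applied to $\Phi=0$, they also preserve the existence of a feasible point of corank three.

## 6. Sparse Semidefinite Cones

For a graph $\Gamma$, let $\mathcal P_\Gamma$ be the cone of positive semidefinite matrices with $X_{ij}=0$ whenever $i\ne j$ and $ij$ is not an edge. We regard it as a subset of the space of symmetric matrices with this pattern. Its dual is the cone of partial matrices that have a positive semidefinite completion.

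**Lemma 6.1.** *If $\Gamma'$ is a minor of $\Gamma$, then $\operatorname{wd}(\mathcal P_{\Gamma'})\le\operatorname{wd}(\mathcal P_\Gamma)$.*

*Proof.* Take a lift of $\mathcal P_\Gamma$. Even before the closure in (3) is taken, its projection contains all positive definite matrices with the pattern. To delete an edge $ij$, add the equation $X_{ij}=0$. To delete a vertex, project onto the remaining principal submatrix.

To contract an edge $ij$, let $T$ be the linear map that identifies the coordinate vectors $e_i$ and $e_j$. The map $X\mapsto TXT^T$ sends $\mathcal P_\Gamma$ into $\mathcal P_{\Gamma'}$. Every $Y\succ0$ with pattern $\Gamma'$ equals $TX_0T^T$ for some symmetric $X_0$ with pattern $\Gamma$. This $X_0$ is positive definite on the range of $T^T$, which is $(e_i-e_j)^\perp$. Hence

$$
X_0+\theta(e_i-e_j)(e_i-e_j)^T\succ0
$$

for large $\theta$. This matrix has pattern $\Gamma$ and image $Y$. Thus $\mathcal P_{\Gamma'}$ is the closure of a linear image of $\mathcal P_\Gamma$ and has a lift over the same cones. $\square$

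The triangular grid $\Delta_r$ has vertices $(i,j)$ with $i,j\ge0$ and $i+j\le r-1$. Its edges are those of the triangles $\{(i,j),(i+1,j),(i,j+1)\}$ with $i+j\le r-2$. Colin de Verdière [7] showed that these planar patterns carry nondegenerate matrices of large corank. We include a proof of the form that we need.

**Lemma 6.2.** *The cone $\mathcal P_{\Delta_r}$ contains a nondegenerate point of corank $r$.*

*Proof.* For $i+j\le r-2$, let $g_{ij}=e_{(i,j)}-e_{(i+1,j)}-e_{(i,j+1)}$. Ordering the coordinates by $i+j$ shows that these $\binom r2$ vectors are linearly independent. Hence $X^*=\sum g_{ij}g_{ij}^T$ belongs to $\mathcal P_{\Delta_r}$ and has corank $\binom{r+1}2-\binom r2=r$.

For every real $s$, the vector with entries $s^i(1-s)^j$ lies in the null space of $X^*$. If $U^T\mathrm{Diag}(v)U=0$, it follows that

$$
\sum_{i+j\le r-1}v_{(i,j)}\,(ss')^i\big((1-s)(1-s')\big)^j=0\qquad\text{for all }s,s'.
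$$

The image of $(s,s')\mapsto(ss',(1-s)(1-s'))$ has nonempty interior, so $v=0$. The map $v\mapsto U^T\mathrm{Diag}(v)U$ is therefore injective between spaces of dimension $\binom{r+1}2$. It is onto, which proves (5). $\square$

We also use two grid theorems. A planar graph without a $g\times g$ grid minor has treewidth at most $6g-5$ [18]. An arbitrary graph without such a minor has treewidth at most $Cg^{10}$, for an absolute constant $C$; this is a weaker form of the bound in [6].

**Theorem 6.3.** *Let $\Gamma$ have treewidth $\tau\ge1$. The cones $\mathcal P_\Gamma$ and $\mathcal P_\Gamma^*$ have the same width, and for an absolute constant $c>0$,*

$$
c\,\tau^{1/5}\le\operatorname{wd}(\mathcal P_\Gamma)\le\binom{\tau+2}2 . \tag{13}
$$

*If $\Gamma$ is chordal and $\tau\ge2$, the upper bound is attained. If $\Gamma$ is planar, then $\operatorname{wd}(\mathcal P_\Gamma)\ge c\,\tau^2$.*

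*Proof.* Both cones are full-dimensional and have width at least one. The last assertion of Lemma 2.1, applied to each, shows that their widths agree.

The graph $\Gamma$ has a chordal extension whose cliques have at most $\tau+1$ vertices. A positive semidefinite matrix with a chordal pattern is a sum of positive semidefinite matrices supported on its maximal cliques [1, 14]. This gives the upper bound. If $\Gamma$ is chordal, it contains a clique of size $\tau+1$. For $\tau\ge2$, Lemma 6.1 and Theorem 4.2 then give equality.

For the lower bounds, observe that $\Delta_r$ is a minor of the $2r\times2r$ grid. Represent its vertex $(i,j)$ by the adjacent pair $(2i+j,j)$ and $(2i+j+1,j)$. These pairs are disjoint, and pairs representing adjacent vertices are joined by a grid edge.

By Lemmas 6.1 and 6.2 and Theorem 4.2, a $2r\times2r$ grid minor with $r\ge3$ forces $\operatorname{wd}(\mathcal P_\Gamma)\ge\binom{r+1}2$. For large $\tau$, the grid theorems supply such a minor with $r$ proportional to $\tau^{1/10}$ in general, and with $r=\lfloor\tau/12\rfloor$ in the planar case. Decreasing $c$ covers the remaining bounded values of $\tau$. $\square$

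Table 1 collects the results.

**Table 1.** Width of semidefinite constraints when arbitrary convex cones are allowed.

| Set | Conditions | Width |
|---|---|---|
| $\mathbb S^n_+$ | $n\ge3$ | $\binom{n+1}2$ |
| $\mathcal S$ in (1) | a nondegenerate point of corank $r\ge3$ | at least $\binom{r+1}2$ |
| $\mathcal S$ in (1) | (A1), largest corank $r$ | at most $\binom{r+2}2$ |
| $\mathcal S$ in (1) | (A1)–(A3), largest corank $r\ge3$ | $\binom{r+1}2$ |
| $\mathcal P_\Gamma$, $\mathcal P_\Gamma^*$ | $\Gamma$ chordal, $\tau\ge2$ | $\binom{\tau+2}2$ |
| $\mathcal P_\Gamma$, $\mathcal P_\Gamma^*$ | $\Gamma$ planar, $\tau\ge1$ | $\Theta(\tau^2)$ |

## 7. Conclusions

For $n\ge3$, every finite convex formulation of $X\succeq0$ has a constraint essentially as large as the last pivot constraint in (2). Smaller constraints become possible through structure in the particular problem. For generic, compact, strictly feasible problems the relevant parameter is the largest corank, and for sparse cones it is the treewidth.

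These results concern the size of the largest constraint. They give no lower bound on the arithmetic cost of solving an SDP. We have not bounded the number of blocks in Theorem 5.2, and the proof of Corollary 4.3 gives no explicit dependence of $\epsilon$ on $N$. We also do not know the best exponent in the lower bound of (13). It is at most one, because bounded-degree expanders have $\dim\mathcal P_\Gamma=O(\tau)$.

## Appendix A. Proof of Lemma 2.1

Let $Z_0$ be the convex set of pairs $(y,z)$ satisfying the constraints in (3). Let $F_i$ be the smallest face of $K_i$ containing $\mathcal L_i(Z_0)$. Define the affine space

$$
Z=\{(y,z)\mid\mathcal L_0(y,z)=0,\ \ \mathcal L_i(y,z)\in\operatorname{span}F_i\ \text{ for } i=1,\dots,N\}.
$$

Then $Z_0$ consists of the points of $Z$ with $\mathcal L_i(y,z)\in F_i$ for all $i\ge1$. A relative interior point of $Z_0$ is mapped into the relative interior of every $F_i$, so this description satisfies Slater's condition.

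By conic duality with dual attainment, an affine function $f$ is nonnegative on $\mathcal S$ if and only if there are $c\ge0$ and $Q_i\in F_i^*$ such that

$$
f(y)=c+\sum_{i=1}^N\langle\mathcal L_i(y,z),Q_i\rangle\qquad\text{for all }(y,z)\in Z. \tag{14}
$$

A convex set and its closure have the same interior. Each $y\in\operatorname{int}\mathcal S$ therefore has some $z(y)$ with $(y,z(y))\in Z_0$. Taking $P_i(y)=\mathcal L_i(y,z(y))$ proves (6).

If $\mathcal S$ is a full-dimensional cone, restrict (14) to linear $f$. It is equivalent to finitely many linear equations in $(f,c,Q_1,\dots,Q_N)$, and so it defines the required lift of $\mathcal S^*$. $\square$

## Appendix B. Proof of Lemma 4.1

Let $\eta=\epsilon/(2r)$ and let $\Omega$ be a finite $\eta$-net of the unit sphere in $\mathbb R^r$. For every symmetric $Y$,

$$
\lambda_{\min}(Y)\ge\min_{u\in\Omega}u^TYu-2\eta\|Y\|. \tag{15}
$$

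Suppose that $l^TYl\ge0$ for all $l\in\Omega$. Then (15) gives $\lambda_{\min}(Y)\ge-2\eta\|Y\|$ and $\lambda_{\max}(Y)=\|Y\|$. For any $X$ with $\lambda_{\min}(X)\ge\epsilon\|X\|$, the spectral decomposition of $Y$ yields

$$
\langle X,Y\rangle\ge(\epsilon-2r\eta)\|X\|\|Y\|=0 .
$$

By duality, the cone generated by $\{ll^T\mid l\in\Omega\}$ contains the left side of (11).

By hypothesis, there are $K$-kernels $\langle P_k(l),Q_k(u)\rangle$ converging to $(l^Tu)^2$ on $\Omega\times\Omega$. Define

$$
T_kz=\big(\langle z,Q_k(u)\rangle\big)_{u\in\Omega},\qquad \mathcal G_k=T_k(K)\subset\mathbb R^\Omega_+,\qquad \mathcal J(X)=(u^TXu)_{u\in\Omega}.
$$

Pass to a subsequence along which the intersections of $\operatorname{cl}\mathcal G_k$ with the unit simplex converge in the Hausdorff metric. Let $\mathcal G$ be the cone over the limit. It contains $\mathcal J(ll^T)=\lim_kT_kP_k(l)$ for each $l\in\Omega$.

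Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\mathcal G$. Choose $g$ in the relative interior of $\mathcal G$ with $r\|g\|\le\epsilon/3$, and set

$$
\mathcal C_k=\operatorname{cl}\{X\mid\exists z\in K:\ \mathcal J(X)+(\operatorname{tr}X)\,g=\Pi T_kz\}.
$$

This cone has a lift over a single copy of $K$. We verify (11) for large $k$.

The convex cones $\Pi\mathcal G_k$ lie in $\operatorname{span}\mathcal G$, and every point of $\mathcal G$ is a limit of points in them. Hence every relative interior point of $\mathcal G$ lies in $\Pi\mathcal G_k$ for large $k$. This applies to $\mathcal J(ll^T)+g$ for each $l\in\Omega$. Thus $\mathcal C_k$ contains every $ll^T$ with $l\in\Omega$, which proves the first inclusion.

Hausdorff convergence also gives $\|v-\Pi v\|\le o(1)\|\Pi v\|$ as $k\to\infty$, uniformly over $v\in\mathcal G_k$. Such vectors $v$ are nonnegative. Therefore every $X\in\mathcal C_k$ satisfies

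$$
\min_{u\in\Omega}u^TXu\ge-\big(\epsilon/3+o(1)\big)\|X\|,
$$

uniformly in $X$. Since $2\eta\le\epsilon/3$, inequality (15) proves the second inclusion. $\square$

## Appendix C. Proof of Lemma 5.3

The first assertion follows from the standard transversality argument [2, 21]. The symmetric matrices of a given corank form a smooth manifold. Its tangent space at $X$ is $\{H\mid U^THU=0\}$, where $U$ spans the null space of $X$. Condition (5) says that $y\mapsto X(y)$ is transverse to this manifold.

The map $(A_0,y)\mapsto X(y)$ is a submersion. By the parametric transversality theorem, for fixed $A_1,\dots,A_m$ and almost every $A_0$, transversality holds at all points and for all coranks. For such data $\binom{r+1}2\le m$. Hence $r\le m$, and $m+r\le n$ when $n\ge2m$.

If the independence condition in (A2) fails, there are $y\in\mathbb R^m$ and unit vectors $v\in\mathbb R^m$, $u\in\mathbb R^n$ such that

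$$
X(y)u=0,\qquad\mathcal A(v)u=0 .
$$

For fixed $(y,v,u)$ these are $2n$ independent linear conditions on the data, because $(X(y),\mathcal A(v))$ ranges over all pairs of symmetric matrices. The triples $(y,v,u)$ form a set of dimension $2m+n-2<2n$. The data for which the condition fails therefore lie in a semialgebraic set of positive codimension, which has measure zero. $\square$
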